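\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{explicit}{Theorem 2}

\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Find}{\textnormal{\textsc{Find}}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}

\begin{document}

\title{Learning stochastic decision trees: a leave-one-out proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanc, Lange, and Tan showed that a size-$s$ stochastic decision tree can be learned from $\eta$-corrupted uniform samples in time $n^{O(\log(s/\eps)/\eps^2)}$, with a decision tree hypothesis of error $\opt+2\eta+\eps$. We give a simpler proof. Theirs estimates the target's acceptance probabilities, represents the estimates by an intermediate kind of tree, and analyzes the effect of rounding them. We replace these steps with one symmetry: {\sl the label being predicted is just one more run of the tree}. A vote among the other runs can miss it only if it is in the minority or the runs are tied.

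The same argument gives a stronger statement: error $(1+\alpha)\,\opt+2\eta+\eps$ in time $n^{O((\log s)/\alpha^2+\log(1/\eps))}$, for every $\alpha\in(0,1]$.
\end{abstract}

\section{Introduction}

Deterministic decision trees have long been known to be learnable in quasipolynomial time by {\sl proper} algorithms, those whose hypotheses are again decision trees~\cite{EH89,MR02}. A {\sl stochastic decision tree} may also branch on coin tosses. Its label is then a random function of the input, and the learner aims to approach $\opt$, the error of the Bayes optimal classifier.

Blanc, Lange, and Tan~\cite{BLT21} proved that this can be done properly, even when an adversary tampers with the sample. Although their theorem is about predicting a bit, its proof passes through the approximation of a real-valued function. This note shows how to argue about the bit directly.

\subsection{Our results}

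We work in the noise model of~\cite{BLT21}.

\begin{definition}[$\eta$-corrupted samples~\cite{BEK02}]
A {\sl clean sample} from a stochastic decision tree $\bT$ is a list of independent pairs $(\bx,\bT(\bx))$ with $\bx$ uniform in $\zo^n$. An {\sl $\eta$-corrupted sample} results when an adversary inspects a clean sample and replaces at most an $\eta$ fraction of its pairs by arbitrary elements of $\zo^n\times\zo$.
\end{definition}

Our goal is a simple, self-contained proof of the following.

\begin{theorem}[Main theorem of~\cite{BLT21}]
\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $\eta\in[0,1)$. From a sufficiently large $\eta$-corrupted sample of a size-$s$ stochastic decision tree $\bT$, one can compute in time $n^{O(\log(s/\eps)/\eps^2)}\cdot\poly(\log(2/\delta))$ a deterministic decision tree $h$ that, with probability at least $1-\delta$, satisfies
\[ \Pr[h(\bx)\ne\bT(\bx)]\le\opt+2\eta+\eps. \]
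\end{theorem}

The proof gives more at no extra cost. The inverse square in the exponent depends only on the desired {\sl relative} error.

\begin{theorem}[Learning with relative error]
\label{thm:relative}
In the same setting, for every $\alpha\in(0,1]$, one can achieve
\[ \Pr[h(\bx)\ne\bT(\bx)]\le(1+\alpha)\,\opt+2\eta+\eps \]
in time $n^{O((\log s)/\alpha^2+\log(1/\eps))}\cdot\poly(\log(2/\delta))$.
\end{theorem}

For example, $\alpha=1$ gives error $2\,\opt+2\eta+\eps$ in time $n^{O(\log(s/\eps))}$. In~\cite[Theorem~3]{BLT21} these bounds come from a separate analysis of $L_1$ polynomial regression, with a randomized, improper hypothesis. Here the hypothesis is a deterministic tree.

\subsubsection{Summary and comparison with earlier work}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original one, and Table~\ref{tab:compare} compares it with ours. Its estimation step also appears in~\cite[Fact~1.1]{BLT19}. Chen and Moitra~\cite{CM19} learn stochastic decision trees improperly, from clean samples. Recent work~\cite{Bla26,KSTV26} lowers $2\eta$ to $\eta$ for deterministic targets, using randomized, improper hypotheses.

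\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|p{3.4cm}|p{7.1cm}|p{4.2cm}|}
\hline
Step & Proof in~\cite{BLT21} & This note \\ \hline\hline
A small tree has error close to $\opt$ &
Estimate $x\mapsto\Pr[\bT(x)=1]$ in $L_2$; pass to $L_1$; build a ``stochastic-leaf'' tree; round its leaves; prove and apply an inequality converting $L_1$ error to classification error &
Count the outvoted bits (Lemma~\ref{lem:vote}) \\ \hline
Make it shallow & Truncation & Same \\ \hline
Fit the sample & Backtracking, after~\cite{MR02} & Same \\ \hline
Sampling and noise & Noiseless case via~\cite{MR02}, then corruption & Same ideas, combined in~\eqref{eq:uniform} \\ \hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}. The simplification is in the first row, the one step specific to stochastic trees.}
\label{tab:compare}
\end{table}

We keep the algorithm of~\cite{BLT21} and their idea of stacking sampled copies of $\bT$. Indeed, after rounding, their tree is also a majority vote. What changes is the reason that the vote works.

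The ingredients of that reason are classical. The inequality in Lemma~\ref{lem:vote} is, up to the constant, Devroye's bound on the asymptotic error of nearest neighbor rules~\cite{Dev81}. We prove it by leave-one-out symmetry, in the manner of Haussler, Littlestone, and Warmuth~\cite{HLW94}. The role of ties when one vote is left out is familiar from cross-validation~\cite{Koh95,NUW26}. Finally, the $2\eta$ guarantee for minimizing error on a corrupted sample goes back to~\cite{BEK02}. Our contribution is to observe that the leave-one-out argument can replace the structural lemma of~\cite{BLT21} together with its rounding analysis, and that doing so yields Theorem~\ref{thm:relative}.

\subsection{Our techniques}

Run $\bT$ on the same input $k$ times, with $k$ even. Regard the last output as the true label, and predict it by the majority of the others. This can fail in only two ways.
\begin{itemize}
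\item[$\circ$] {\sl The label is in the minority of all $k$ outputs.} The minority is never larger than the set of outputs that disagree with the Bayes optimal classifier. Since the runs are interchangeable, this has probability at most $\opt$.
\item[$\circ$] {\sl The $k$ outputs are tied.} This has probability at most $1/\sqrt{k}$, and less when $\opt$ is small.
\end{itemize}
So a vote among $O(1/\eps^2)$ runs has error at most $\opt+\eps$. Once its coins are fixed, the vote is an ordinary decision tree of size $s^{O(1/\eps^2)}$, and the methods for ordinary trees take over.

\subsection{Preliminaries}

A stochastic decision tree is a binary tree with leaves labeled $0$ or $1$. Each internal node either queries a variable $x_i$ or tosses its own independent coin, of any bias. It has {\sl size $s$} if it has at most $s$ leaves. We assume $n,s\ge2$, and $\log$ is to base $2$. On its own, ``DT'' means a tree without coins. By adding redundant queries, we regard any DT of depth at most $d$ as a complete tree of depth exactly $d$, and call it a {\sl depth-$d$ DT}.

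Fix a size-$s$ target $\bT$. For $h:\zo^n\to\zo$, let
\[ \error(h)=\Pr_{\bx,\bT}[h(\bx)\ne\bT(\bx)],
\qquad
\opt=\min_h\error(h)=\mathop{\mathbb{E}}_{\bx}\Big[\min_{b\in\zo}\Pr_{\bT}[\bT(\bx)=b]\Big]\le\tfrac12. \]
Let $\error_S(h)$ be the fraction of pairs $(x,y)$ in a list $S$ for which $h(x)\ne y$.

We use two standard inequalities. The first is Hoeffding's~\cite{Hoe63}: the average of $m$ i.i.d.\ bits differs from its expectation by more than $\gamma$ with probability at most $2e^{-2m\gamma^2}$. The second is that for even $k\ge2$,
\begin{equation}
\label{eq:binomial}
2^{-k}\binom{k}{k/2}=\prod_{j=1}^{k/2}\frac{2j-1}{2j}\le\prod_{j=1}^{k/2}\sqrt{\frac{2j-1}{2j+1}}<\frac1{\sqrt k}.
\end{equation}

\section{Predicting a stochastic DT from its own runs}

\begin{lemma}[Leaving one bit out]
\label{lem:vote}
Let $k\ge2$ be even, and let $\by_1,\dots,\by_k$ be i.i.d.\ bits whose less likely value has probability $p$. Then
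\[ \Pr[\Maj(\by_1,\dots,\by_{k-1})\ne\by_k]\le\big(1+4/\sqrt k\big)\,p. \]
\end{lemma}

\begin{proof}
Call a bit {\sl outvoted} if it differs from the majority of the other $k-1$. By symmetry, the probability in question is the expected fraction of outvoted bits.

Unless the $k$ bits are tied, the majority leads by at least two and survives the removal of any one bit. The outvoted bits are then exactly the minority. Their fraction is at most the fraction of bits taking the less likely value, which has expectation $p$. So the probability is at most $p+\Pr[\text{tie}]$. By~\eqref{eq:binomial} and $4p(1-p)\le\min\{1,4p\}$,
\[ \Pr[\text{tie}]=2^{-k}\binom{k}{k/2}\big(4p(1-p)\big)^{k/2}\le\frac{4p}{\sqrt k}. \qedhere \]
\end{proof}

\begin{lemma}[A shallow DT with small error]
\label{lem:shallow}
For every even $k\ge2$ and every integer $d\ge0$, some depth-$d$ DT $t^\star$ has
$\error(t^\star)\le(1+4/\sqrt k)\,\opt+s^k2^{-d}$.
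\end{lemma}

\begin{proof}
Tossing all the coins of $\bT$ in advance gives a random DT of size $s$. Draw $k-1$ of these independently, $\bt_1,\dots,\bt_{k-1}$. For each $x$, the bits $\bt_1(x),\dots,\bt_{k-1}(x)$ and a fresh label $\bT(x)$ are i.i.d. Applying Lemma~\ref{lem:vote} and averaging over $x$,
\[ \mathbb{E}\big[\error(\Maj(\bt_1,\dots,\bt_{k-1}))\big]\le\big(1+4/\sqrt k\big)\,\opt. \]
Fix trees whose majority meets this bound. Evaluate them one after another, without re-querying variables already read. This is a DT for their majority with at most $s^k$ leaves, and hence at most $s^k$ nodes at depth $d$. A uniform input reaches each such node with probability $2^{-d}$. Replacing all of them by $0$-leaves therefore adds at most $s^k2^{-d}$ to the error.
\end{proof}

\section{Finding the best shallow tree}

We use the backtracking procedure of~\cite{BLT21}, which adapts that of Mehta and Raghavan~\cite{MR02}. Write $S_{i,b}$ for the pairs of $S$ with $x_i=b$.

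\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
$\Find(S,d)$:
\begin{enumerate}
\item If $d=0$, return a leaf with the most common label in $S$, breaking ties toward $0$.
\item Otherwise, for each $i\in[n]$, form the tree with root $x_i$ and subtrees $\Find(S_{i,0},d-1)$ and $\Find(S_{i,1},d-1)$. Of these $n$ trees, return one with the fewest mistakes on $S$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}[Correctness and running time]
\label{lem:find}
$\Find(S,d)$ returns a depth-$d$ DT with the fewest possible mistakes on $S$. For $d,|S|\ge1$ it takes time $n^{O(d)}\,|S|$.
\end{lemma}

\begin{proof}
The mistakes of a tree rooted at $x_i$ are those of one subtree on $S_{i,0}$ plus those of the other on $S_{i,1}$. The two counts can be minimized separately, so optimality follows by induction on $d$. There are $O((2n)^d)$ calls, each doing at most $\poly(n,d)\,|S|$ work of its own.
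\end{proof}

\section{Learning from corrupted samples: proofs of Theorems~\ref{thm:main} and~\ref{thm:relative}}

\subsection{Proof of Theorem~\ref{thm:relative}}

We first spell out the algorithm and its parameters, none of which depends on $\eta$.

\begin{explicit}[Explicit form]
Set
\[ k=2\lceil 8/\alpha^2\rceil,\qquad d=\lceil k\log s+\log(2/\eps)\rceil,\qquad m=\Big\lceil\frac{8}{\eps^2}\big(2^d\ln(2n)+\ln(2/\delta)\big)\Big\rceil. \]
If $S$ is an $\eta$-corrupted sample of size at least $m$, then with probability at least $1-\delta$ the tree $h=\Find(S,d)$ has $\error(h)\le(1+\alpha)\,\opt+2\eta+\eps$.
\end{explicit}

\begin{proof}
A depth-$d$ DT is specified by $2^d-1$ variables and $2^d$ labels, so there are at most $(2n)^{2^d}$ of them. By Hoeffding's inequality and a union bound, each has error on the clean sample within $\eps/4$ of its true error, except with total probability $(2n)^{2^d}\cdot2e^{-m\eps^2/8}\le\delta$. Replacing an $\eta$ fraction of the pairs moves any sample error by at most $\eta$. So outside the exceptional event, whatever the adversary does,
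\begin{equation}
\label{eq:uniform}
|\error_S(t)-\error(t)|\le\eta+\eps/4\qquad\text{for every depth-$d$ DT $t$.}
\end{equation}
Lemma~\ref{lem:shallow} gives a depth-$d$ DT $t^\star$ with $\error(t^\star)\le(1+\alpha)\,\opt+\eps/2$, and Lemma~\ref{lem:find} gives $\error_S(h)\le\error_S(t^\star)$. Applying~\eqref{eq:uniform} to $h$ and to $t^\star$,
\[ \error(h)\le\error(t^\star)+2\eta+\eps/2\le(1+\alpha)\,\opt+2\eta+\eps. \qedhere \]
\end{proof}

Since $1/\eps\le2^d$, we have $m\le n^{O(d)}\log(2/\delta)$. Also $d=O((\log s)/\alpha^2+\log(1/\eps))$. On $m$ examples, Lemma~\ref{lem:find} therefore gives the running time in Theorem~\ref{thm:relative}.\footnote{If the sample supplied is much larger than $m$, run $\Find$ on $m$ independent uniform draws from it. Conditioned on $S$, the same union bound puts every tree's error on these draws within $\eps/4$ of its error on $S$. This adds $\eps/2$ to the final error and $\delta$ to the failure probability, so it suffices to halve $\eps$ and $\delta$ at the outset.}

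\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:relative} with relative error $\alpha=\eps$ and additive error $\eps/2$. As $\opt\le\frac12$, the error is at most
\[ (1+\eps)\,\opt+2\eta+\eps/2\le\opt+2\eta+\eps. \]
The exponent of $n$ in the running time is $O((\log s)/\eps^2+\log(2/\eps))$, which is $O(\log(s/\eps)/\eps^2)$. \qed

\end{document}
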